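\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{assump}{\textbf{Assumption}}
\newtheorem{rem}{\textbf{Remark}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Rapid Stabilization of a Timoshenko Beam\\ by a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Chen, Vazquez and Krstic: a Timoshenko beam with anti-damping and anti-stiffness at one end and two inputs at the other can be stabilized in $H^1\times L^2$ at any prescribed rate, provided the anti-damping coefficient avoids one critical value. We construct the closed-loop motions first, by one contraction in a weighted $L^2$ space, and then read off the feedback. The same estimate shows that after a finite time the state is a linear function of the solution of a two-dimensional ODE, which gives the exact decay rate. No kernel equation is solved, no transformation is inverted, and no Lyapunov functional is used. The two wave speeds are arbitrary. For the ordering of speeds under which the original backstepping law was written, every bounded solution of its kernel equations, with misprints corrected, yields this same feedback.
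\end{abstract}

\section{Introduction}
The vibration of robot arms, wings and other flexible structures is often described by beam equations. The Timoshenko model retains shear and rotary inertia, and consists of two coupled wave equations whose speeds are in general different. This paper concerns its stabilization from one end, at a prescribed rate, when the other end feeds energy into the beam.

Boundary control of this model has a long history. Kim and Renardy \cite{Kim} obtained exponential decay with boundary dampers, and Morg\"ul \cite{Morgul} studied dynamic boundary controllers. Krstic et al. \cite{Krstic} brought backstepping to the slender beam. For general time-reversible, exactly controllable systems, Komornik \cite{Komornik} obtained arbitrary rates with a feedback built from a Gramian. Chen et al. \cite{CVK} proved the theorem considered here, using the PDE-ODE backstepping of Di Meglio et al. \cite{DiMeglio} and a triangular target system of the kind used by Auriol and Di Meglio \cite{Auriol}. Their scheme has since been carried over to multilayer beams and equal speeds \cite{CVQK}, and to plates \cite{Huang}. Recently, Schmidt et al. \cite{Schmidt} gave a flatness-based design for a clamped beam, which also starts from a Volterra transformation.

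The proof in \cite{CVK} has four stages. A coupled system for twelve kernel functions is solved by successive approximations, for which the reader is referred to \cite{DiMeglio}. The resulting transformation is inverted. The transformed system, whose coefficients involve the inverse kernels, is shown to be well-posed. Finally, its decay is proved with a Lyapunov functional.

A different design principle is due to Strecker and Aamo \cite{SA}: prescribe the value with which the controlled wave should reach the uncontrolled end, and follow the characteristic back to find the input. They observed that this reproduces backstepping for linear $2\times2$ systems. With Cantoni, they extended the principle to several speeds \cite{SAC1} and to $2\times2$ PDE-ODE systems \cite{SAC2}. These are the works closest to ours in method, and we borrow their principle. We also use two classical devices: the exchange of the roles of $x$ and $t$ (see Li \cite{Li}), and exponential weights in contraction arguments (Bielecki \cite{Bielecki}; see Coron and Nguyen \cite{CN} for hyperbolic systems).

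Our contribution is a weight that increases along every characteristic, whether it is followed forward or backward in time, for both speeds at once. With it, one contraction produces the entire closed-loop motion, and a second use of the same estimate gives the decay. This replaces all four stages above. Of the backstepping calculation we keep one integration by parts, whose only purpose is to recognize our feedback as that of \cite{CVK}.

Section~\ref{sec-problem} describes the beam, and Section~\ref{sec-main} states the result. Section~\ref{sec-analysis} constructs the feedback and identifies it with the backstepping law. Section~\ref{sec-stability} proves decay and uniqueness, and Section~\ref{sec-conclusion} concludes.

\section{Problem Statement}\label{sec-problem}
On $Q=(0,1)\times(0,\infty)$, the displacement $u(x,t)$ and the rotation $\alpha(x,t)$ satisfy
\begin{gather}
\varepsilon u_{tt}=u_{xx}-\alpha_x,\qquad
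\mu\alpha_{tt}=\alpha_{xx}+\frac a\varepsilon(u_x-\alpha),\label{pde}\\
u_x(0,t)=\alpha(0,t)-\theta u_t(0,t)-\xi u(0,t),\qquad \alpha_x(0,t)=0,\label{left}\\
u_x(1,t)=V_1(t),\qquad \alpha_x(1,t)=V_2(t).\label{right}
\end{gather}
Here $\varepsilon,\mu>0$ and $a,\theta,\xi\in\mathbb R$, and $V_1,V_2$ are the inputs. The following hypothesis of \cite{CVK} is in force throughout.
\begin{assump}\label{assump}
$\theta\ne\sqrt\varepsilon$.
\end{assump}

Write $w=(u,\alpha)^\top$. The state is $z(t)=(w,w_t)(\cdot,t)$, in the space $H=H^1(0,1)^2\times L^2(0,1)^2$ with norm
\[
\|z\|^2=\|u\|_{H^1}^2+\|\alpha\|_{H^1}^2+\|u_t\|_{L^2}^2+\|\alpha_t\|_{L^2}^2 .
\]
A \emph{motion} is a distributional solution of (\ref{pde}) with $z\in C([0,\infty);H)$ that satisfies (\ref{left}). Boundary values are understood as the traces described below. We seek a state feedback under which all motions decay at a prescribed rate.

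\section{Controller Design and Main Result}\label{sec-main}
\subsection{The beam along its characteristics}
Let $\tau_1=\sqrt\varepsilon$ and $\tau_2=\sqrt\mu$ be the travel times of the two waves, and let $T=\diag(\tau_1,\tau_2)$. Then (\ref{pde}) reads $T^2w_{tt}-w_{xx}=f$, with
\begin{equation}\label{f}
f=A_1w_x+A_0w,\qquad
A_1=\begin{bmatrix}0&-1\\ a/\varepsilon&0\end{bmatrix},\qquad
A_0=\begin{bmatrix}0&0\\0&-a/\varepsilon\end{bmatrix}.
\end{equation}
As in \cite{CVK}, put $Z=w_x+Tw_t$, $Y=w_x-Tw_t$ and $X(t)=w(0,t)$. The map $z\mapsto(Z,Y,X)$ is an isomorphism of $H$ onto $L^2(0,1)^4\times\mathbb R^2$. For $i=1,2$,
\begin{equation}\label{char}
\begin{aligned}
dZ_i/dx&=-f_i &&\text{along the lines } t+\tau_ix=\text{const},\\
dY_i/dx&=-f_i &&\text{along the lines } t-\tau_ix=\text{const},\\
dw/dx&=(Z+Y)/2 &&\text{along the lines } t=\text{const}.
\end{aligned}
\end{equation}
Since $f$ is square integrable over bounded time intervals, (\ref{char}) gives $Z$ and $Y$, hence $w_x$ and $w_t$, locally square integrable traces at $x=0$ and $x=1$. It also gives $T(Z+Y)_t=(Z-Y)_x$, and integration over $(0,x)$ yields
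\begin{equation}\label{compat}
2Tw_t-(Z-Y)=2T\dot X-(Z-Y)(0,t).
\end{equation}
For a motion the left side is zero, so (\ref{left}) becomes
\begin{equation}\label{bc}
Z(0,t)=S\dot X+PX,\qquad Y(0,t)=Z(0,t)-2T\dot X,\qquad w(0,t)=X,
\end{equation}
where
\[
S=\begin{bmatrix}\sqrt\varepsilon-\theta&0\\0&\sqrt\mu\end{bmatrix},\qquad
P=\begin{bmatrix}-\xi&1\\0&0\end{bmatrix}.
\]
Assumption~\ref{assump} says that $S$ is invertible. Conversely, suppose that $Z,Y\in C([0,\infty);L^2)$, $X\in H^1_{\rm loc}$ and $w$ satisfy (\ref{f}), (\ref{char}) and (\ref{bc}). Then (\ref{compat}) gives $2Tw_t=Z-Y$, so $w$ is a motion with variables $Z,Y,X$.

\subsection{Stabilizing control law and main result}
The control law has the form
\begin{equation}\label{law}
(V_1,V_2)^\top=-Tw_t(1,t)+\Gamma z(t),\qquad\text{that is,}\qquad Z(1,t)=\Gamma z(t),
\end{equation}
where $\Gamma:H\to\mathbb R^2$ is bounded and linear. By the Riesz representation theorem,
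\begin{equation}\label{gains}
\Gamma z=\int_0^1\big[K_1(y)Z(y)+L_1(y)Y(y)\big]dy+\Phi_1X
\end{equation}
for $2\times2$ gains $K_1,L_1\in L^2$ and $\Phi_1$. The design parameter is a real $2\times2$ matrix $\Phi_0$. The matrix
\[
E=S^{-1}(\Phi_0-P)
\]
can be given any value by the choice of $\Phi_0$.

The law of \cite{CVK} is written for $\varepsilon<\mu$. It is (\ref{law})--(\ref{gains}) with the gains $K(1,\cdot)$, $L(1,\cdot)$, $\Phi(1)$, where $K,L,\Phi$ solve the following kernel equations on $0\le y\le x\le1$:
\begin{gather}
\Sigma K_x+K_y\Sigma+\Omega K=\Sigma L_x-L_y\Sigma+\Omega L
=N\Lambda-F+\int_y^xN(x,s)F\,ds,\label{k1}\\
(\Sigma K-K\Sigma)(x,x)=\Omega-\Lambda,\qquad(\Sigma L+L\Sigma)(x,x)=-\Lambda,\label{k2}\\
N(x,0)\Sigma S+2L(x,0)=\Phi(x),\label{k3}\\
\Sigma\Phi'+\Omega\Phi=2\int_0^xN(x,y)F\,dy-2F-N(x,0)\Sigma P,\qquad\Phi(0)=\Phi_0.\label{k4}
\end{gather}
Here $\Sigma=T^{-1}$, $\Lambda=\Sigma A_1/2$, $F=\Sigma A_0/2$, $N=K-L$, and $\Omega(x)$ is strictly lower triangular. As usual, (\ref{k1}) is understood in integrated form along its characteristics, across which the kernels may jump.

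\begin{rem}\label{misprints}
These formulas correct some misprints in the July 2022 text of \cite{CVK}. There the coupling in the equation for $Y$ has the wrong sign, and the equation for $\dot X_1$ has an extra factor $2$. Our signs and factor agree with \cite[(15), (22), (23)]{CVQK}. Also, $K+L$ is printed for $K-L$ in (\ref{k1}) and in the gains of $w_t$, an $L$ is missing from the condition at $y=0$, and a factor $1/\sqrt\mu$ is missing from the formula for $\Omega_{21}$. The expression of the law in beam variables in \cite{CVK} comes from integrating the term $(K_1+L_1)w_y$ of (\ref{gains}) by parts, where the derivative of the gain must include its jump.
\end{rem}

\begin{thm}\label{main}
Let Assumption~\ref{assump} hold and let $\Phi_0$ be arbitrary. There is a bounded linear map $\Gamma:H\to\mathbb R^2$ with the following properties.
\begin{enumerate}
\item[(a)] For every $z_0\in H$, the closed loop (\ref{pde})--(\ref{right}), (\ref{law}) has exactly one solution $z\in C([0,\infty);H)$ with $z(0)=z_0$. For a constant $C$ independent of $z_0$,
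\begin{equation}\label{decay}
\|z(t)\|\le C\,|\e^{Et}|\,\|z_0\|,\qquad t\ge0.
\end{equation}
\item[(b)] If $\varepsilon<\mu$ and $K,L,\Phi$ is any bounded solution of (\ref{k1})--(\ref{k4}), then the gains of $\Gamma$ are $K(1,\cdot)$, $L(1,\cdot)$, $\Phi(1)$.
\end{enumerate}
\end{thm}

Part (a) supplies the gains unconditionally, and part (b) says that backstepping can produce no others. Neither part uses the solvability of the kernel equations \cite[Theorem~2]{CVK}. The main theorem of \cite{CVK} is the following special case.

\begin{cor}\label{cor}
Let $\Phi_0=P-S\diag(\delta_1,\delta_2)$, and suppose that
\[
C_2=\min\{\delta_1,\delta_2\}-2-\max\Big\{\frac4{(\sqrt\varepsilon-\theta)^2},\frac1\mu\Big\}>0.
\]
Then the closed loop of Theorem~\ref{main} satisfies $\|z(t)\|^2\le C_1\e^{-C_2t}\|z_0\|^2$ for a constant $C_1$. The same holds for the matrix printed in \cite{CVK},
\[
\Phi_0=\begin{bmatrix}-\xi-\delta_1(\sqrt\varepsilon-\theta)/2&1+1/\sqrt\mu\\0&-\delta_2\sqrt\mu\end{bmatrix}.
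\]
\end{cor}
\begin{IEEEproof}
The first choice gives $E=-\diag(\delta_1,\delta_2)$, as intended in \cite{CVK}. The second gives a triangular $E$ with diagonal entries $-\delta_1/2$ and $-\delta_2$. In both cases $|\e^{Et}|^2\le C(1+t)^2\e^{-\min\{\delta_1,\delta_2\}t}$, and $C_2<\min\{\delta_1,\delta_2\}$.
\end{IEEEproof}

\section{Controller Analysis}\label{sec-analysis}
The $i$th wave needs time $\tau_i$ to travel from the actuator to $x=0$. We require that from then on it arrives with a prescribed value:
\begin{equation}\label{target}
Z_i(0,t)=(\Phi_0X(t))_i\qquad\text{for a.e. } t>\tau_i,\quad i=1,2.
\end{equation}
Let $\tau_-$ and $\tau_+$ be the smaller and the larger of $\tau_1,\tau_2$. By (\ref{bc}), the requirement gives $\dot X=EX$ for $t>\tau_+$. We first show that it selects one motion for each initial state, and then that the input of this motion is a state feedback.

\subsection{Two estimates along characteristics}
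The lines in (\ref{char}) have the form $t+\nu x=t_0$ with $\nu\in\{\pm\tau_1,\pm\tau_2,0\}$, and they meet $Q$ in segments. Call a $Z_i$-segment \emph{early} if $t_0<\tau_i$ and \emph{late} if $t_0>\tau_i$. An early segment carries initial data, and we orient it from $t=0$ to $x=0$. All other segments are oriented by increasing $x$. In particular, late segments run backward in time, from the points where (\ref{target}) is imposed. Every segment starts on $t=0$ or on $x=0$.

Define
\begin{equation}\label{weight}
\varphi(x,t)=t+cx,\qquad
c=\begin{cases}
\tau_-/2,& t/(1-x)<\tau_-,\\
(\tau_-+\tau_+)/2,&\tau_-\le t/(1-x)<\tau_+,\\
2\tau_+,&\tau_+\le t/(1-x).
\end{cases}
\end{equation}
The middle case is empty if the speeds are equal. What matters is that $c$ is positive and nondecreasing in $t/(1-x)$, with $c<\tau_i$ on early $Z_i$-segments and $c>\tau_i$ on late ones. For $\gamma\ge1$, let $\|h\|_\gamma$ be the norm of $\e^{-\gamma\varphi}h$ in $L^2(Q)$. For a function $h$ on a part of $\{t=0\}\cup\{x=0\}$, let $[h]_\gamma$ be the $L^2$ norm of $\e^{-\gamma\varphi}h$ there. Note that $\varphi(0,t)=t$ and $t\le\varphi\le t+2\tau_+$.

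\begin{lem}\label{lem-weight}
Let $D\subset Q$ be a measurable union of parallel oriented segments, or of initial pieces of them, and let $dh/dx=g$ along them. Let $h_{\rm in}$ be the starting values of $h$, and $h_{\rm out}$ its final values on $x=0$, if any. Then
\[
\gamma^{1/2}\|1_Dh\|_\gamma+[h_{\rm out}]_\gamma
\le C\big([h_{\rm in}]_\gamma+\gamma^{-1/2}\|1_Dg\|_\gamma\big),
\]
where $C$ depends only on $\tau_1,\tau_2$.
\end{lem}
\begin{IEEEproof}
The ratio $t/(1-x)$ increases along every oriented segment. This is clear for $\nu\le0$. For $\nu=\tau_i$ the ratio is $\tau_i+(t_0-\tau_i)/(1-x)$, and $dx$ has the sign of $t_0-\tau_i$. Hence all jumps of $\varphi$ along a segment are upward. Between jumps $d\varphi=(c-\nu)dx$, and $c-\nu$ has the sign of $dx$. Since $c$ takes finitely many values, $d\varphi\ge m|dx|$ for some $m>0$.

Parametrize a segment by the distance $s$ travelled in $x$. Put $\tilde h=\e^{-\gamma\varphi}|h|$, $\tilde g=\e^{-\gamma\varphi}|g|$ and $\beta=\gamma m$. Then
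\[
\tilde h(s)\le\e^{-\beta s}\tilde h(0)+\int_0^s\e^{-\beta(s-r)}\tilde g(r)\,dr .
\]
The inequalities of Young and Cauchy--Schwarz bound both $\beta^{1/2}\|\tilde h\|_{L^2}$ and $\sup\tilde h$ by $\tilde h(0)+\beta^{-1/2}\|\tilde g\|_{L^2}$. Square these bounds and integrate over $t_0$. The claim follows because the area element is $dx\,dt_0$, while $dt_0$ equals $dt$ on $x=0$ and $|\nu|\,dx$ on $t=0$.
\end{IEEEproof}

The second estimate is the standard fact that a wave has traces on lines transversal to its characteristics.

\begin{lem}\label{lem-trace}
Let $b\in L^2(\mathbb R)$, $g\in L^2((0,1)\times\mathbb R)$ and
\begin{equation}\label{rep}
h(x,t)=b(t+\nu x)+\int_0^xg\big(y,t+\nu(x-y)\big)dy .
\end{equation}
If $\nu'\ne\nu$, the function $x\mapsto h(x,s-\nu'x)$ depends continuously on $s$ in $L^2(0,1)$. Its norm is at most $|\nu-\nu'|^{-1/2}(\|b\|_{L^2}+\|g\|_{L^2})$.
\end{lem}
\begin{IEEEproof}
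With $r=s+(\nu-\nu')x$, the function equals $b(r)+\int_0^xg(y,r-\nu y)dy$. Cauchy--Schwarz in $y$ and the substitution $x\mapsto r$ give the bound. A change of $s$ translates $b$ and $g$ in time, and translation is continuous in $L^2$.
\end{IEEEproof}

By (\ref{char}), $Z_i$ and $Y_i$ have the form (\ref{rep}), with $g=-f_i$ and $b$ their trace at $x=0$. For $Y_i$ we extend the data to negative times by $g=0$ and $b(-\tau_ix)=Y_i(x,0)$. A bounded range of $s$ involves only a bounded time interval, so local square integrability of the data is enough.

\subsection{Target motions}
A \emph{target motion} is a motion that satisfies (\ref{target}) and $\|f\|_\gamma<\infty$.

\begin{thm}\label{thm-target}
Fix $\gamma$ sufficiently large. Every $z_0\in H$ is the initial state of exactly one target motion, which depends linearly on $z_0$. On each bounded time interval, $\sup\|z(t)\|$ and the $L^2$ norms of $f$, $Z(0,\cdot)$ and $Y(0,\cdot)$ are bounded by a constant times $\|z_0\|$.
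\end{thm}
\begin{IEEEproof}
Take any $f$ with $\|f\|_\gamma<\infty$, ignoring (\ref{f}) for the moment. We solve (\ref{char}), (\ref{bc}) and (\ref{target}), with the initial values of $Z,Y,X$ given by $z_0$, in four steps. Each step has a unique solution. Put $R=\|z_0\|+\gamma^{-1/2}\|f\|_\gamma$. The constants $C$ in these steps do not depend on $\gamma$.

\emph{Step 1.} Integrate $Z_i$ along the early segments. This gives its trace $b_i(t)=Z_i(0,t)$ for $t<\tau_i$. Put $b_i=0$ for $t>\tau_i$. By Lemma~\ref{lem-weight}, $[b]_\gamma\le CR$.

\emph{Step 2.} Find $X$ from $X(0)$ and
\[
(S\dot X+PX)_i=\begin{cases}b_i(t),&t<\tau_i,\\(\Phi_0X)_i,&t>\tau_i.\end{cases}
\]
This is an ODE $\dot X=M(t)X+S^{-1}b$ in which $M$ takes at most three values. For $\gamma\ge1+\sup|M|$, the inequalities of Gronwall and Young give $[X]_\gamma+[\dot X]_\gamma\le CR$.

\emph{Step 3.} Now (\ref{bc}) gives $Z(0,t)$ and $Y(0,t)$ for all $t>0$, in agreement with Step~1 and with $[Z(0,\cdot)]_\gamma+[Y(0,\cdot)]_\gamma\le CR$. Integrate $Z$ along the late segments and $Y$ along all its segments. Lemma~\ref{lem-weight}, applied to these and to the early segments, gives $\|Z\|_\gamma+\|Y\|_\gamma\le C\gamma^{-1/2}R$.

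\emph{Step 4.} Integrate $w$ along the horizontal segments, starting from $X$. Lemma~\ref{lem-weight} gives $\|w\|_\gamma\le C\gamma^{-1/2}R$.

It remains to impose (\ref{f}), which is the fixed-point equation
\[
f=\mathcal F(z_0,f):=\tfrac12A_1(Z+Y)+A_0w .
\]
The map $\mathcal F$ is linear in the pair $(z_0,f)$, and we have shown that
\[
\|\mathcal F(z_0,f)\|_\gamma\le C\gamma^{-1/2}\|z_0\|+C\gamma^{-1}\|f\|_\gamma .
\]
For large $\gamma$ it is therefore a contraction in $f$. Its unique fixed point is linear in $z_0$ and satisfies $\|f\|_\gamma\le C\|z_0\|$, so $R\le C\|z_0\|$. Lemma~\ref{lem-trace} with $\nu'=0$ gives $Z,Y\in C([0,\infty);L^2)$ and, together with Steps 2 and 3, the stated bounds. Thus $w$ is a target motion. Conversely, any target motion obeys Steps 1--4, so its $f$ is the fixed point.
\end{IEEEproof}

Condition (\ref{target}) and the finiteness of $\|f\|_\gamma$ survive a forward shift in time. By uniqueness, target motions therefore have the \emph{shift property}: for $s\ge0$, the target motion starting from $z(s)$ is $z(s+\cdot)$.

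\subsection{The feedback}\label{sec-feedback}
Consider a target motion. Integration along the late segment that ends at $(1,t)$ gives, for a.e. $t>0$,
\begin{equation}\label{input}
Z_i(1,t)=\big(\Phi_0X(t+\tau_i)\big)_i-\int_0^1f_i\big(x,t+\tau_i(1-x)\big)dx .
\end{equation}
Suppose that $\tau_1\ne\tau_2$. Since $A_1$ has zero diagonal, $f_i$ involves only the continuous function $w$ and the waves $Z_j,Y_j$ with $j\ne i$. Lemma~\ref{lem-trace} applies to these waves with $\nu=\pm\tau_j$ and $\nu'=\tau_i$. Hence the right side of (\ref{input}) is continuous in $t\ge0$. By Theorem~\ref{thm-target}, its value at $t=0$ is a bounded linear function of $z_0$. We \emph{define} $(\Gamma z_0)_i$ to be this value.

If $\tau_1=\tau_2=\tau$, both components of $Z$ travel along the same lines. The integrating factor $\e^{A_1x/2}$ then gives
\[
Z(1,t)=\e^{-A_1/2}\Phi_0X(t+\tau)-\int_0^1\e^{-A_1(1-x)/2}\big(\tfrac12A_1Y+A_0w\big)\big(x,t+\tau(1-x)\big)dx .
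\]
Lemma~\ref{lem-trace} applies to $Y$, and we define $\Gamma z_0$ from this right side in the same way.

In either case, the shift property shows that the right side at time $t$ equals $\Gamma z(t)$. So \emph{every target motion satisfies the control law} (\ref{law}).

\subsection{Identification with the backstepping law}
Here we prove Theorem~\ref{main}(b). This subsection is not needed for part (a).

Both feedbacks are bounded on $H$, so it suffices to compare them on a dense set. Average a target motion over short forward time shifts, with a smooth weight. The result is a target motion that is smooth in $t$ with values in $H^1$. Two uses of $w_{xx}=T^2w_{tt}-f$ improve $H^1$ to $H^3$, so it is of class $C^2$. Its initial state tends to $z_0$ as the shifts shrink. We may therefore assume that $w$ is $C^2$.

Following \cite{CVK}, put
\[
\sigma(x,t)=Z(x,t)-\int_0^x\big[K(x,y)Z(y,t)+L(x,y)Y(y,t)\big]dy-\Phi(x)X(t).
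\]
By (\ref{char}), $Z_t=\Sigma Z_x+g$ and $Y_t=-\Sigma Y_x-g$, where
\[
g=\Sigma f=\Lambda(Z+Y)+2FX+\int_0^xF(Z+Y)\,dy .
\]
Integration by parts along the characteristics of the kernels gives
\begin{align*}
\sigma_t-\Sigma\sigma_x={}&g+(\Sigma K-K\Sigma)(x,x)Z+(\Sigma L+L\Sigma)(x,x)Y\\
&+\int_0^x\big[(\Sigma K_x+K_y\Sigma)Z+(\Sigma L_x-L_y\Sigma)Y-Ng\big]dy\\
&+K(x,0)\Sigma Z(0,t)-L(x,0)\Sigma Y(0,t)-\Phi\dot X+\Sigma\Phi'X .
\end{align*}
Insert $g$ and (\ref{bc}). By (\ref{k2}), the terms in $Z(x,t)$ and $Y(x,t)$ add up to $\Omega Z$. By (\ref{k1}), the integrals of $Z$ and $Y$ add up to $-\Omega\int_0^x(KZ+LY)dy$. The coefficient of $\dot X$ is zero by (\ref{k3}), and that of $X$ is $-\Omega\Phi$ by (\ref{k4}). Hence $\sigma_t=\Sigma\sigma_x+\Omega\sigma$.

Condition (\ref{target}) says that $\sigma_i$ vanishes at the start of each late $Z_i$-segment. The first row of $\Omega$ is zero, so $\sigma_1=0$ in the region $t>\tau_1(1-x)$. As $\tau_1<\tau_2$, this region contains the late $Z_2$-segments. Thus $\sigma_2$ is constant along them, and so vanishes there too. We obtain $\sigma(1,t)=0$ for $t>0$, which says that the backstepping feedback evaluated at $z(t)$ equals $Z(1,t)=\Gamma z(t)$. Letting $t\to0$ proves (b).

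\section{Stability and Well-posedness of the Closed Loop}\label{sec-stability}
By Theorem~\ref{thm-target} and Section~\ref{sec-feedback}, the target motion starting from $z_0$ solves the closed loop. To prove Theorem~\ref{main}(a), it remains to show that it satisfies (\ref{decay}) and that there is no other solution.

\subsection{Decay}
Recall that $\dot X=EX$ for $t>\tau_+$. We claim that
\begin{equation}\label{claim}
X(\tau_+)=0\quad\Longrightarrow\quad z(2\tau_+)=0 .
\end{equation}
Indeed, if $X(\tau_+)=0$, then $X=0$ for $t>\tau_+$. By (\ref{bc}), $Z$, $Y$ and $w$ vanish on the half-line $x=0$, $t>\tau_+$. Let $D=\{(x,t)\in Q:t>\tau_+(1+x)\}$. Since $|\nu|\le\tau_+$, for each family in (\ref{char}) the set $D$ is a union of initial pieces of segments that start on this half-line. Lemma~\ref{lem-weight}, applied first to $Z,Y$ and then to $w$, gives
\[
\|1_DZ\|_\gamma+\|1_DY\|_\gamma+\|1_Dw\|_\gamma\le C\gamma^{-1}\|1_Df\|_\gamma .
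\]
By (\ref{f}), $\|1_Df\|_\gamma$ is at most a constant times the left side. The constants do not depend on $\gamma$, and the norms remain finite when $\gamma$ is increased. Hence $Z=Y=w=0$ on $D$, and (\ref{claim}) follows by continuity of $z$.

Both $X(\tau_+)$ and $z(2\tau_+)$ are linear in $z_0$. By (\ref{claim}), there is a linear map $\Pi:\mathbb R^2\to H$, necessarily bounded, such that $z(2\tau_+)=\Pi X(\tau_+)$ for all target motions. The shift property now gives
\begin{equation}\label{exact}
z(t+2\tau_+)=\Pi X(t+\tau_+)=\Pi\,\e^{Et}X(\tau_+),\qquad t\ge0 .
\end{equation}
Since $|X(\tau_+)|\le C\|z_0\|$ and $|\e^{Et}|\le C|\e^{E(t+2\tau_+)}|$, this proves (\ref{decay}) after time $2\tau_+$. On $[0,2\tau_+]$, the quantity $|\e^{Et}|$ is bounded below, and (\ref{decay}) follows from Theorem~\ref{thm-target}.

\subsection{Uniqueness}
Let $z$ be any closed-loop solution with $z(0)=0$. Work on a bounded time interval, and put $J(t)=\int_0^t\|z(s)\|^2ds$. By (\ref{f}) and (\ref{law}), $\|f(\cdot,s)\|_{L^2}+|Z(1,s)|\le C\|z(s)\|$. Integrating the equations for $Z$ forward in time, from $t=0$ or $x=1$, we get
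\[
\|Z(\cdot,t)\|_{L^2}^2+\int_0^t|Z(0,s)|^2ds\le CJ(t).
\]
Then (\ref{bc}) gives $|X(t)|^2+\int_0^t|Y(0,s)|^2ds\le CJ(t)$, and the equations for $Y$ give $\|Y(\cdot,t)\|_{L^2}^2\le CJ(t)$. Thus $\dot J\le CJ$ and $J(0)=0$, so $z=0$. This completes the proof of Theorem~\ref{main}.

\begin{rem}
The factor $|\e^{Et}|$ in (\ref{decay}) cannot be improved. Let the matrix $G(x)$ solve $G''+A_1G'+A_0G=T^2GE^2$ with $G(0)=I$ and $G'(0)=\Phi_0-TE$. For each $X_0\in\mathbb R^2$, the function $w=G(x)\e^{Et}X_0$ is a target motion, since $\gamma>|E|$ by Step~2. It has $X(t)=\e^{Et}X_0$. For $E=-\diag(\delta_1,\delta_2)$, the exact decay rate of $\|z\|^2$ is therefore $2\min\{\delta_1,\delta_2\}$.
\end{rem}

\section{Concluding Remarks}\label{sec-conclusion}
The backstepping controller of \cite{CVK} is the feedback that enforces (\ref{target}). Starting from this condition, the weight (\ref{weight}) reduces the construction of the closed loop to one contraction, and (\ref{exact}) reduces its stability to that of a $2\times2$ matrix. The kernel equations remain a convenient way to compute the gains, but the stabilization theorem can be proved without solving them.

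\begin{thebibliography}{99}
\bibitem{Auriol}
Auriol, J., and Di Meglio, F., ``Minimum time control of heterodirectional linear coupled hyperbolic PDEs,'' {\it Automatica}, 71, 300--307, 2016.
\bibitem{Bielecki}
Bielecki, A., ``Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires,'' {\it Bull. Acad. Polon. Sci. Cl. III}, 4, 261--264, 1956.
\bibitem{CVK}
Chen, G., Vazquez, R., and Krstic, M., ``Rapid stabilization of Timoshenko beam by PDE backstepping,'' arXiv:2207.04746, July 2022 (the version referred to here). Journal version: {\it IEEE Trans. Automat. Contr.}, 69(2), 1141--1148, 2024.
\bibitem{CVQK}
Chen, G., Vazquez, R., Qiao, J., and Krstic, M., ``Block backstepping control for rapid stabilization of multilayer Timoshenko beams,'' arXiv:2310.11416.
\bibitem{CN}
Coron, J.-M., and Nguyen, H.-M., ``Optimal time for the controllability of linear hyperbolic systems in one-dimensional space,'' {\it SIAM J. Contr. Optim.}, 57, 1127--1156, 2019.
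\bibitem{DiMeglio}
Di Meglio, F., Bribiesca Argomedo, F., Hu, L., and Krstic, M., ``Stabilization of coupled linear heterodirectional hyperbolic PDE-ODE systems,'' {\it Automatica}, 87, 281--289, 2018.
\bibitem{Huang}
Huang, X., and Wang, J., ``Rapid boundary stabilization of two-dimensional elastic plates with in-domain aeroelastic instabilities,'' arXiv:2602.10567, 2026.
\bibitem{Kim}
Kim, J. U., and Renardy, Y., ``Boundary control of the Timoshenko beam,'' {\it SIAM J. Contr. Optim.}, 25(6), 1417--1429, 1987.
\bibitem{Komornik}
Komornik, V., ``Rapid boundary stabilization of linear distributed systems,'' {\it SIAM J. Contr. Optim.}, 35(5), 1591--1613, 1997.
\bibitem{Krstic}
Krstic, M., Siranosian, A. A., and Smyshlyaev, A., ``Backstepping boundary controllers and observers for the slender Timoshenko beam: Part I---Design,'' in {\it American Control Conference}, 2412--2417, 2006.
\bibitem{Li}
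Li, T., {\it Controllability and Observability for Quasilinear Hyperbolic Systems}, AIMS and Higher Education Press, 2010.
\bibitem{Morgul}
Morg\"ul, \"O., ``Dynamic boundary control of the Timoshenko beam,'' {\it Automatica}, 28(6), 1255--1260, 1992.
\bibitem{Schmidt}
Schmidt, S., Gehring, N., and Irscheid, A., ``Flatness-based control of a Timoshenko beam,'' arXiv:2603.29490, 2026.
\bibitem{SA}
Strecker, T., and Aamo, O. M., ``Output feedback boundary control of $2\times2$ semilinear hyperbolic systems,'' {\it Automatica}, 83, 2017.
\bibitem{SAC1}
Strecker, T., Aamo, O. M., and Cantoni, M., ``Output feedback boundary control of heterodirectional semilinear hyperbolic systems,'' {\it Automatica}, 117, 2020.
\bibitem{SAC2}
Strecker, T., Aamo, O. M., and Cantoni, M., ``Predictive feedback boundary control of semilinear and quasilinear $2\times2$ hyperbolic PDE-ODE systems,'' arXiv:2105.09039, 2021.
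\end{thebibliography}
\end{document}
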